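# Nearest Neighbor Preserving Embeddings Can Be Linearized

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to logarithmic factors, which normed spaces have oblivious nearest neighbor preserving embeddings into low-dimensional absolute norms. These targets include $\ell_\infty$, all symmetric norms and all of their iterated products. If a $d$-dimensional normed space has such an embedding into dimension $k$ with distortion $D$, then it has a deterministic linear embedding into an absolute norm of dimension $(kd)^{O(1)}$ with distortion $O(D\log(kd)\log d)$. No regularity of the original embedding is assumed. It follows that the nuclear and operator norms on $N\times N$ matrices require distortion $\sqrt N$, and that some norms require distortion $\sqrt d$, up to polylogarithmic factors. Both bounds are tight up to such factors.

## 1 Introduction

A standard way to search for approximate nearest neighbors in a normed space $Y$ is to map the data and the query into another space, for which a fast data structure is already known. Indyk and Naor [14] isolated the property of the map that this reduction needs. It is much weaker than being bi-Lipschitz.

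**Definition 1.1** ([14]). *A random mapping $f:Y\to Z$ between metric spaces is NN-preserving for $X\subseteq Y$, with distortion $D\ge1$ and probability of correctness $P$, if the following event has probability at least $P$ for each $q\in Y$ and $c\ge1$: every $x\in X$ with $d_Z(f(q),f(x))\le c\,d_Z(f(q),f(X))$ satisfies $d_Y(q,x)\le Dc\,d_Y(q,X)$. We call $f$ oblivious for $n$-point sets if one distribution has this property for all $X$ with $|X|\le n$.*

Indyk and Naor constructed such embeddings for Euclidean sets of low intrinsic dimension. They asked for NN-preserving embeddings into other spaces that support fast search, and named low-dimensional $\ell_\infty$ as an example (see [12]). Later work has used as targets $\ell_\infty^k$, top-$k$ norms, and iterated products of $\ell_p$ and top-$k$ norms [2, 3, 6]. All of these are *absolute* norms, meaning that the norm of a vector depends only on the absolute values of its coordinates.

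Which spaces can be reached in this way? The mappings in Definition 1.1 may be nonlinear and discontinuous, may use a different scale at each query, and may fail completely with probability $1-P$. We show that this freedom brings essentially no new normed space within reach.

**Theorem 1.2.** *For every $P\in(0,1]$ there are constants $n$ and $C$ with the following property. Let $Y$ be a normed space of dimension $d\ge2$. Suppose that $Y$ has an NN-preserving embedding into an absolute norm on $\mathbb R^k$, with distortion $D$ and probability of correctness $P$, that is oblivious for $n$-point sets. Then $Y$ has a linear bi-Lipschitz embedding into an absolute norm of dimension at most $(kd)^C$, with distortion at most $CD\log(kd)\log d$.*

Every bi-Lipschitz embedding is NN-preserving, so the converse holds with no loss. The theorem turns a question about arbitrary random mappings into a linear one, which can be answered for many concrete spaces.

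**Corollary 1.3.** *In the setting of Theorem 1.2 the following bounds hold, with constants depending only on $P$.*

1. *Invariant matrix norms. Let $Y$ be a norm on $N\times N$ matrices that is invariant under left and right multiplication by orthogonal matrices. Let $\kappa(Y)$ be the largest ratio $\|A\|_Y/\|B\|_Y$ over matrices of Frobenius norm one. Then*
$$D=\Omega\left(\kappa(Y)/\log^3(kN)\right).$$
*For the Schatten-$p$ norm $\kappa(Y)=N^{|1/p-1/2|}$, which is $\sqrt N$ for the nuclear and operator norms.*

2. *The cut norm. If $\|A\|_Y=\max\{u^TAv:\ u,v\in\{-1,1\}^N\}$, then $D=\Omega(\sqrt N/\log^3(kN))$.*

3. *General norms. For every $d$ and $k$ there is an explicit $d$-dimensional norm for which $D=\Omega(\sqrt d/\log^4(kd))$.*

Each bound is matched, up to its logarithmic factor, by an identity map. The targets are the Frobenius norm, the $\ell_1$ norm of the entries, and the Euclidean norm of John's ellipsoid.

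The closest earlier result is the theorem of Andoni, Krauthgamer and Razenshteyn [4], building on [1], that a norm with short sketches embeds linearly into $L_p$ for $p<1$. It gives lower bounds for nonlinear embeddings into $\ell_1$ and $\ell_2$, including one for the nuclear norm. Its proof passes through Hilbert space, and it does not cover targets such as $\ell_\infty$, which have no short sketches. Andoni, Nguyen, Nikolov, Razenshteyn and Waingarten [6] showed that no single space of moderate dimension accommodates all $d$-dimensional norms with distortion $d^{1/2-\varepsilon}$, for randomized *linear* maps. Bourgain's discretization theorem [8, 10] linearizes maps that are bi-Lipschitz on all pairs of points of a net. The linear obstructions behind Corollary 1.3 go back to Gordon and Lewis [11] and Pisier [17]. To our knowledge, no polynomial lower bound was known for nonlinear NN-preserving embeddings of any $d$-dimensional norm into $\ell_\infty^k$ with $k$ a large polynomial in $d$.

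**Algorithmic implications.** Symmetric norms on vectors admit fast search through oblivious embeddings [6]. Corollary 1.3 shows that this route is closed for their matrix analogues, even with nonlinear maps, product spaces of any depth, and quasi-polynomial dimension. In contrast, data-dependent methods achieve constant approximation for the nuclear norm [5, 15], and $O(\log d)$ approximation for every norm in the cell-probe model [5]. Thus their use of the data cannot be replaced by an oblivious embedding into any of these targets.

Low intrinsic dimension does not help. The proof uses only data sets of constant size, which have bounded doubling constant. So the theorem of [14] on doubling sets has no low-distortion analogue taking these matrix norms into absolute norms.

The proof has three steps. First, if $Y$ has no good linear embedding, then there are a random long vector $v$ and a short noise $W$ such that every fixed frequency that detects $v$ is, with very high probability, damped by $W$. Second, this implies that for an arbitrary $f$, tests reading a few coordinates cannot distinguish $f(x+W)$ from $f(x+v+W)$. Third, we show that for an NN-preserving map into an absolute norm, some such test does distinguish them.

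## 2 Basic concepts

Throughout, $Y$ is a real normed space of dimension $d\ge2$, and $\|\cdot\|$ without a subscript is its norm.

**Absolute norms.** For $z\in\mathbb R^k$ write $|z|=(|z_1|,\dots,|z_k|)$. Inequalities between vectors are coordinatewise. By convexity an absolute norm is monotone: $|z|\le|z'|$ implies $\|z\|_Z\le\|z'\|_Z$.

**The parameter $a_K(Y)$.** This is the infimum of the distortions of linear embeddings of $Y$ into absolute norms of dimension at most $K$. We identify $Y$ with $\mathbb R^d$ through an Auerbach basis $e_1,\dots,e_d$, so that
$$\max_i|y_i|\le\|y\|\le\sum_i|y_i|. \tag{1}$$
In particular $a_K(Y)\le d$ for $K\ge d$.

**Sparsification.** We use the following theorem of Talagrand [18], in the form given in [9]. For any finite family of vectors $u_j\in\mathbb R^{d+1}$ there are weights $t_j\ge0$, of which $O(d\log d)$ are nonzero, such that every linear functional $\phi$ satisfies
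$$\sum_j|\phi(u_j)|\le\sum_jt_j|\phi(u_j)|\le2\sum_j|\phi(u_j)|.$$
Apply it to $u_j=(w_j,\|w_j\|)$. We obtain $s_0=O(d\log d)$ such that any finite family $w_j\in Y$ can be replaced by $s_0$ vectors $w'_j$ with
$$\sum_j\|w'_j\|\le2\sum_j\|w_j\|\quad\text{and}\quad\sum_j|\xi(w'_j)|\ge\sum_j|\xi(w_j)|\ \text{ for all }\xi\in Y^*. \tag{2}$$

**Cauchy sums.** As in [13], we use stable random variables. Let $\chi_1,\dots,\chi_s$ be independent standard Cauchy variables, and let $\sum_{j\le s}\|w_j\|\le1$. For $\xi\in Y^*$ and $t\ge1$,
$$\mathbb E\,e^{i\xi(\sum_j\chi_jw_j)}=e^{-\sum_j|\xi(w_j)|}\quad\text{and}\quad\Pr\Big[\Big\|\sum_j\chi_jw_j\Big\|>t\log(1+st)\Big]\le\frac2t. \tag{3}$$
For the inequality, note that some $|\chi_j|$ exceeds $st$ with probability at most $1/t$. Then use $\mathbb E\,|\chi_j|\mathbf 1_{|\chi_j|\le st}\le\log(1+st)$ and Markov's inequality.

## 3 The case of linear embeddings

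We first describe what prevents a space from embedding linearly into a low-dimensional absolute norm. Put $s=s_0+d$.

**Definition 3.1** (Obstructions). *A functional $\xi\in Y^*$ separates a tuple $\omega=(v,w_1,\dots,w_s)\in Y^{s+1}$ if $|\xi(v)|>\sum_j|\xi(w_j)|$. A $(\Delta,\varepsilon)$-obstruction is a random tuple $\omega$ with finitely many values, always satisfying*
$$\Delta\le\|v\|\le3\Delta\quad\text{and}\quad\sum_j\|w_j\|\le1, \tag{4}$$
*such that each fixed $\xi\in Y^*$ separates $\omega$ with probability at most $\varepsilon$.*

**Theorem 3.2.** *There is a universal constant $C_0\ge1$ such that the following holds. Let $1\le\Delta\le d$, $\varepsilon\in(0,1)$ and $K=\lceil C_0d^3/\varepsilon\rceil$. If $a_K(Y)>8\Delta$, then $Y$ has a $(\Delta,\varepsilon)$-obstruction.*

*Proof.* Let $\zeta=1/(4sd)$, and let $\mathcal P$ be the set of tuples satisfying (4) whose coordinates all lie in $\zeta\mathbb Z$. By (1), $\log|\mathcal P|=O(sd\log d)=O(d^3)$.

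As long as some functional separates more than an $\varepsilon$ fraction of the remaining tuples, record it and delete the tuples that it separates. If this process stops at a nonempty set, the uniform distribution on that set is an obstruction. Otherwise it records at most $K$ nonzero functionals $\xi_i$ that together separate every tuple of $\mathcal P$. We show that in this case $a_K(Y)\le8\Delta$.

Put $\Lambda y=(\xi_i(y))_i$ and define
$$\|z\|_*=\inf\Big\{\sum_j\|w_j\|:\ |z|\le\sum_j|\Lambda w_j|\Big\},$$
where the infimum is over all finite families in $Y$. (Compare the free Banach lattice of [7].) This is an absolute norm, and $\|\Lambda y\|_*\le\|y\|$. It suffices to show that $\|\Lambda v\|_*\ge1/4$ whenever $\|v\|=2\Delta$.

Suppose not. By (2) there are $w_1,\dots,w_{s_0}$ with $\sum_j\|w_j\|\le1/2$ and $|\Lambda v|\le\sum_j|\Lambda w_j|$. Round the coordinates of $v$ and of the $w_j$ to $\zeta\mathbb Z$, obtaining $v'$ and $w'_j$. Append the $d$ vectors $(s_0+1)\zeta e_l$. The norms of these $s$ vectors sum to at most $1/2+(2s_0+1)d\zeta\le1$, and $\|v'-v\|\le1$. So the new tuple belongs to $\mathcal P$. However,
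$$|\Lambda v'|\le\sum_{j\le s_0}|\Lambda w'_j|+(s_0+1)\zeta\sum_{l\le d}|\Lambda e_l|,$$
so no $\xi_i$ separates it. This is a contradiction. $\square$

To bound $a_K(Y)$ from below we use a finite-dimensional form of the classical comparison of random sums in Banach lattices (see [17]).

**Proposition 3.3.** *Let $r\ge\max\{1,\log K\}$. Let $V,V'$ be integrable random vectors in $Y$ such that $(\mathbb E|\xi(V)|^r)^{1/r}\le\beta\,\mathbb E|\xi(V')|$ for all $\xi\in Y^*$. Then $\mathbb E\|V\|\le e\beta\,a_K(Y)\,\mathbb E\|V'\|$.*

*Proof.* Let $\Lambda=(\xi_i)_i$ map $Y$ into an absolute norm $Z$ of dimension at most $K$, with $\|y\|\le\|\Lambda y\|_Z\le a\|y\|$. The vector $z=\mathbb E|\Lambda V'|$ satisfies $\|z\|_Z\le a\,\mathbb E\|V'\|$. Let $M=\max_i|\xi_i(V)|/z_i$, with $0/0=0$. Then $\mathbb EM\le K^{1/r}\beta\le e\beta$. Since $|\Lambda V|\le Mz$, monotonicity gives $\|V\|\le M\|z\|_Z$. Take expectations. $\square$

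*Proof of Corollary 1.3, assuming Theorem 1.2.* Let $K$ be the dimension bound in Theorem 1.2, and let $r\ge\max\{4,\log K\}$ be an even integer with $r=O(\log(kd))$. Since $D=\Omega(a_K(Y)/\log^2(kd))$, it suffices to estimate $a_K(Y)$.

1. Let $O$ be a Haar orthogonal matrix. Every linear functional of $O$ has $L_r$ norm at most a universal constant times $\sqrt r$ times its $L_2$ norm [16]. Let $O'$ be an independent copy of $O$, and let $\|A\|_F=1$. The variable $\operatorname{tr}(OAO'\Xi)$ has $L_2$ norm $\|\Xi\|_F/N$. Apply the moment bound first to $O$, and then to each entry of $AO'\Xi$, using Minkowski's inequality. This shows that its $L_r$ norm is at most a constant times $r\|\Xi\|_F/N$. The same estimate with exponent $4$ and Hölder's inequality show that its $L_1$ norm is $\Omega(\|\Xi\|_F/N)$. So Proposition 3.3 applies to $V=OAO'$ and $V'=OBO'$ whenever $\|A\|_F=\|B\|_F=1$, with $\beta$ of order $r$. It gives $a_K(Y)=\Omega(\kappa(Y)/r)$.

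2. Take $V=uv^T$ for independent uniform sign vectors $u,v$, and let $V'$ be a standard Gaussian matrix. Two applications of Khintchine's inequality give $\beta=O(r)$. Since $\|V\|=N^2$ and $\mathbb E\|V'\|=O(N^{3/2})$, we get $a_K(Y)=\Omega(\sqrt N/r)$.

3. Let $V\in\{-1,1\}^d$ have $r$-wise independent uniform coordinates and support $\mathcal A$ of size at most $(2d)^r$. The usual construction with polynomials over a field of characteristic two provides such a vector. Define $\|y\|=\max_{a\in\mathcal A}|\langle a,y\rangle|$, which is a norm because $V$ has identity covariance. Let $V'$ be a standard Gaussian vector. Then $\beta=O(\sqrt r)$, $\|V\|=d$ and $\mathbb E\|V'\|=O(\sqrt{dr\log d})$. Hence $a_K(Y)=\Omega(\sqrt d/(r\sqrt{\log d}))$. $\square$

## 4 The case of nonlinear embeddings

We prove a stronger statement than Theorem 1.2. It involves only one distance scale and one value of $c$.

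**Theorem 4.1.** *For every $P\in(0,1]$ there are $c,n,C\ge1$ with the following property. Let $D\ge1$, and let $f$ be a random mapping from $Y$ into an absolute norm $Z$ on $\mathbb R^k$. Suppose that whenever $\|x_0-q\|\le1$ and $\|x_j-q\|>D$ for $1\le j<n$,*
$$\Pr\Big[c\,\|f(x_0)-f(q)\|_Z<\min_{1\le j<n}\|f(x_j)-f(q)\|_Z\Big]\ge P. \tag{5}$$
*Then $a_K(Y)\le CD\log(kd)\log d$ for some $K\le(kd)^C$.*

To deduce Theorem 1.2, apply Definition 1.1 to $X=\{x_0,\dots,x_{n-1}\}$, where $\|x_0-q\|\le1$ and $\|x_j-q\|>Dc$ for $j\ge1$. With probability at least $P$, every $j\ge1$ satisfies $\|f(x_j)-f(q)\|_Z>c\,d_Z(f(q),f(X))$. The distance $d_Z(f(q),f(X))$ is then attained at $f(x_0)$. So the hypothesis of Theorem 4.1 holds with $Dc$ in place of $D$.

We now fix the parameters. The following ones depend only on $P$:
$$m=\lceil8/P\rceil,\quad\alpha=\frac P{32m},\quad\eta=\frac\alpha8,\quad c=\frac{64m}\alpha,\quad h=\Big\lceil\frac{2^{12}}{P^3\eta}\Big\rceil,\quad\delta=\frac{P\alpha^2}{32}.$$
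Choose $n$ so that $(1-\delta)^{n-1}\le P/4$. Fix a real Schwartz function $\theta$ such that $\hat\theta(u)=\int\theta(t)e^{itu}dt$ takes values in $[0,1]$ and equals $1$ on $[-1,1]$. Set $\tau=\eta/(1+3\|\theta'\|_{L_1})$ and
$$L=\Big\lceil\frac{64d^2}P\Big\rceil,\qquad b=\lceil2d\log_2(Ld)\rceil,\qquad H=\big((k+1)(b+1)^2\big)^{m+1},$$
$$\varepsilon=\frac{P\eta^2}{1200H},\qquad\lambda=\frac{\log(1/\varepsilon)}\tau.$$
Thus $1/\varepsilon=(kd)^{O(1)}$ and $1\le\lambda=O(\log(kd))$, with constants depending only on $P$.

We work on the torus $\mathbb T=\mathbb R^d/L\mathbb Z^d$ with its uniform probability measure. All sets and functions on $\mathbb T$ are Borel. In the next two lemmas $\omega=(v,w_1,\dots,w_s)$ is a $(\Delta,\varepsilon)$-obstruction for some $\Delta$, and the *noise* is
$$W=\lambda\sum_j\chi_jw_j,$$
where the Cauchy variables are independent of $\omega$. Given $x\in\mathbb T$ and $\omega$, let $\mu$ and $\mu'$ be the conditional laws of $x+W$ and $x+v+W$.

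The first lemma combines the smoothing behind Bernstein's inequality with the dyadic decomposition of Rademacher and Menshov.

**Lemma 4.2.** *Fix $G\subseteq\mathbb T$ and functions $F_0,\dots,F_k:\mathbb T\to\mathbb R$, each taking at most $2^b$ values. Call a set a test if it is the intersection of $G$ with at most $m+1$ sets of the form $\{F_i\le t\}$ or $\{F_i\ge t\}$. If $x$ is uniform and independent of $\omega$, then with probability at least $1-P/32$,*
$$|\mu(T)-\mu'(T)|\le\eta\quad\text{for all tests }T.$$

*Proof.* For bounded $\phi:\mathbb T\to\mathbb R$ define
$$A_\omega\phi(x)=\mathbb E[\phi(x+W)\mid\omega],\qquad Q_\omega\phi(x)=\int\theta(t)\phi(x+tv/\tau)\,dt,\qquad E_\omega=A_\omega-Q_\omega A_\omega.$$
Then $\mu(T)=A_\omega\mathbf 1_T(x)$ and $\mu'(T)=A_\omega\mathbf 1_T(x+v)$. If $|\phi|\le1$, then
$$|Q_\omega\phi(x+v)-Q_\omega\phi(x)|\le\int|\theta(t-\tau)-\theta(t)|\,dt\le\eta/3.$$
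Applying this to $\phi=A_\omega\mathbf 1_T$ gives
$$|\mu(T)-\mu'(T)|\le\eta/3+|E_\omega\mathbf 1_T(x)|+|E_\omega\mathbf 1_T(x+v)|. \tag{6}$$

The operator $E_\omega$ multiplies the character $e^{i\xi(\cdot)}$ of $\mathbb T$ by
$$e^{-\lambda\sum_j|\xi(w_j)|}\big(1-\hat\theta(\xi(v)/\tau)\big)\in[0,1].$$
Suppose that $\xi$ does not separate $\omega$. If $|\xi(v)|\le\tau$ the multiplier vanishes, and otherwise it is at most $e^{-\lambda\tau}=\varepsilon$. So for every $\xi$ its mean square over $\omega$ is at most $2\varepsilon$. By Parseval's identity, every fixed $\phi$ satisfies
$$\mathbb E_{x,\omega}|E_\omega\phi(x)|^2\le2\varepsilon\,\mathbb E_x|\phi(x)|^2. \tag{7}$$

Replacing the values of each $F_i$ by their ranks, we may assume that they lie in $\{0,\dots,2^b-1\}$. A *cell* is a set
$$G\cap\{F_{i_0}\in I_0\}\cap\dots\cap\{F_{i_m}\in I_m\},$$
where the $I_l$ are dyadic intervals. We count cells according to their descriptions. Each point belongs to at most $((k+1)(b+1))^{m+1}$ cells, and each test is a disjoint union of at most $(b+1)^{m+1}$ cells. By the Cauchy–Schwarz inequality and (7),
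$$\mathbb E_{x,\omega}\max_T|E_\omega\mathbf 1_T(x)|^2\le(b+1)^{m+1}\sum_{\text{cells }J}\mathbb E_{x,\omega}|E_\omega\mathbf 1_J(x)|^2\le2\varepsilon H.$$
The same bound holds at $x+v$, which is also uniform given $\omega$. By Markov's inequality, both maxima are at most $\eta/3$ except with probability $36\varepsilon H/\eta^2\le P/32$. The lemma follows from (6). $\square$

We next define two displacements. The *near* displacement is $S=W_1+\dots+W_h$, where the $W_j$ are independent copies of $W$, each with its own independent copy of $\omega$. The *far* displacement is $U=v-W+W'$, where $W$ and $W'$ use the same $\omega$ and independent Cauchy variables.

**Lemma 4.3.** *Let $g:\mathbb T\to Z$ and $R:\mathbb T\to[0,\infty)$ each take at most $2^b$ values. Let $y$ be uniform and independent of $S$ and $U$. If*
$$\Pr\big[\|g(y+S)-g(y)\|_Z<R(y)/c\big]\ge P/2, \tag{8}$$
*then $\Pr\big[\|g(y+U)-g(y)\|_Z<R(y)\big]\ge\delta$.*

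*Proof.* Let $B(y)\subseteq Z$ be the open ball with center $g(y)$ and radius $R(y)/c$. Define
$$p(y)=\Pr_S[g(y+S)\in B(y)],\qquad G=\{y:\ p(y)\ge P/4\}.$$
By (8), $G$ has measure at least $P/4$. Also $R>0$ on $G$. Let $\pi_x$ be the law of $g(x+W_2+\dots+W_h)$. We call $y\in G$ *heavy at $x$* if $\pi_x(B(y))\ge P/8$.

*Step 1: most points of $G$ are heavy at their neighbors.* Fix $y\in G$, and let $\Phi$ be the indicator of the event $g(y+S)\in B(y)$. The $h$ variables
$$\mathbb E[\Phi\mid W_j]-p(y)=\pi_{y+W_j}(B(y))-p(y)$$
are orthogonal and identically distributed, and their sum is an orthogonal projection of $\Phi-p(y)$. So each has second moment at most $1/h$. By Chebyshev's inequality, $y$ fails to be heavy at $y+W$ with probability at most $64/(P^2h)$.

Now let $x$ be uniform and independent of $(\omega,W)$. Since $W$ is symmetric, $(x,x+W)$ has the law of $(y+W,y)$ for uniform $y$. Hence
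$$\mathbb E_{x,\omega}\ \mu\{y\in G:\ y\text{ is not heavy at }x\}\le64/(P^2h).$$
The same holds for $\mu'$ and $x'=x+v$. Consider the following conditions on $(x,\omega)$.

- (a) $\mu(G)\ge P/8$.
- (b) The points of $G$ that are not heavy at $x$ have $\mu$-measure at most $\eta$, and those not heavy at $x'$ have $\mu'$-measure at most $\eta$.
- (c) The conclusion of Lemma 4.2 holds for $G$ and the functions $R,g_1,\dots,g_k$.

Condition (a) has probability at least $P/8$, because $\mathbb E\mu(G)\ge P/4$. Condition (b) fails with probability at most $128/(P^2h\eta)\le P/32$. Neither $G$ nor the functions depend on $\omega$, so Lemma 4.2 applies, and (c) fails with probability at most $P/32$. All three conditions therefore hold with probability at least $P/16$. Fix such a pair $(x,\omega)$.

*Step 2: heavy points form few clusters.* The balls $B(y)$ with $y$ heavy at $x$ form a finite family. Select one of smallest radius, discard all balls that meet it, and repeat. The selected balls are disjoint and each has $\pi_x$-measure at least $P/8$, so there are at most $m$ of them. Hence the points heavy at $x$ can be partitioned into at most $m$ classes, each with a center $a\in Z$, such that
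$$\|g(y)-a\|_Z<2R(y)/c\quad\text{for all }y\text{ in the class}. \tag{9}$$
The same is true at $x'$.

By (a) and (b), some class at $x$ has $\mu$-measure at least $P/(16m)=2\alpha$. Let $a$ be its center, and let $\rho>0$ be a $\mu$-median of $R$ on it. Let $C^-$ and $C^+$ be the parts of this class on which $R\le\rho$ and $R\ge\rho$, respectively. Each has $\mu$-measure at least $\alpha$.

Let $C_1,C_2,\dots$ be the classes at $x'$, intersected with $\{R\le\rho\}$, and let $a^1,a^2,\dots$ be their centers. Call $l$ *remote* if $\|a-a^l\|_Z>\rho/2$.

*Step 3: one coordinate excludes each remote class.* Consider the vector
$$z=\int_{C^-}|g-a|\,d\mu+\sum_l\int_{C_l}|g-a^l|\,d\mu'.$$
Since $Z$ is absolute, (9) gives $\|z\|_Z\le4\rho/c$. If $l$ is remote, monotonicity rules out $|a-a^l|\le(c/8)z$. So there is a coordinate $i$ with $|a_i-a^l_i|>(c/8)z_i$. Let
$$T_l=\{y:\ |g_i(y)-a_i|\le|g_i(y)-a^l_i|\},$$
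which is a threshold condition on $g_i$. Outside $T_l$ we have $|g_i-a_i|\ge|a_i-a^l_i|/2$, and on $T_l$ we have $|g_i-a^l_i|\ge|a_i-a^l_i|/2$. By Markov's inequality,
$$\mu(C^-\setminus T_l)+\mu'(C_l\cap T_l)\le\frac{2z_i}{|a_i-a^l_i|}\le\frac{16}c. \tag{10}$$

The set $T=G\cap\{R\le\rho\}\cap\bigcap_{l\text{ remote}}T_l$ is a test. By (c),
$$\mu'(T)\ge\mu(T)-\eta\ge\alpha-\eta-\sum_{l\text{ remote}}\mu(C^-\setminus T_l).$$
Let $C'$ be the union of the $C_l$ that are not remote. By (b),
$$\mu'(T)\le\mu'(C')+\eta+\sum_{l\text{ remote}}\mu'(C_l\cap T_l).$$
Combining these bounds with (10) gives $\mu'(C')\ge\alpha-2\eta-16m/c=\alpha/2$.

For $y\in C^+$ and $y'\in C'$, inequality (9) yields
$$\|g(y)-g(y')\|_Z<\frac{2R(y)}c+\frac\rho2+\frac{2\rho}c<R(y).$$
Finally take $y=x+W$ and $y'=x+v+W'=y+U$, and average over $(x,\omega)$. The point $y$ is uniform and independent of $U$. The last inequality holds with probability at least $(P/16)\cdot\alpha\cdot(\alpha/2)=\delta$. $\square$

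*Proof of Theorem 4.1.* Set
$$t=\frac{16(h+2n)}P,\qquad\sigma=\lambda t\log(1+st),\qquad\Delta=2D(h+2)\sigma,\qquad K=\Big\lceil\frac{C_0d^3}\varepsilon\Big\rceil.$$
Then $\sigma\ge1$, $\Delta=O(D\log(kd)\log d)$ and $K=(kd)^{O(1)}$. We claim that $a_K(Y)\le8\Delta$. Suppose otherwise. Then $\Delta\le d$ by (1), so Theorem 3.2 provides a $(\Delta,\varepsilon)$-obstruction. We use it to define $S$ and $U$.

Identify $\mathbb T$ with $[0,L)^d$. Let $[y]$ be the point obtained by rounding the coordinates of $y$ down to multiples of $1/d$, so that $\|y-[y]\|\le1$. Define
$$g(y)=f\left(\frac{[y]}{(h+2)\sigma}\right).$$
This function takes at most $(Ld)^d$ values.

Choose independently a uniform $y$, the vector $S$, and copies $U_1,\dots,U_{n-1}$ of $U$. They involve fewer than $h+2n$ noise vectors. By (3), all of these have norm at most $\sigma$ except with probability $P/8$. In that case
$$\|S\|\le h\sigma\le4d\quad\text{and}\quad\Delta-2\sigma\le\|U_j\|\le4d.$$
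Except with probability $8d^2/L\le P/8$, every coordinate of $y$ lies in $(4d,L-4d)$. When both events hold, no displacement wraps around the torus, and
$$\|[y+S]-[y]\|\le(h+2)\sigma,\qquad\|[y+U_j]-[y]\|\ge\Delta-4\sigma>D(h+2)\sigma.$$
So (5) applies to the rescaled points. There are only finitely many rounded configurations. By averaging, we may fix a realization of $f$ for which
$$\Pr\Big[c\,\|g(y+S)-g(y)\|_Z<\min_j\|g(y+U_j)-g(y)\|_Z\Big]\ge P\left(1-\frac P4\right)\ge\frac{3P}4. \tag{11}$$

For each $y\in\mathbb T$, let $R(y)$ be the least number such that
$$\Pr_U\big[\|g(y+U)-g(y)\|_Z\le R(y)\big]\ge\delta.$$
It is a distance between two values of $g$, so $R$ takes at most $(Ld)^{2d}\le2^b$ values. The minimum in (11) exceeds $R(y)$ with probability at most $(1-\delta)^{n-1}\le P/4$. Therefore (8) holds, and Lemma 4.3 gives
$$\Pr\big[\|g(y+U)-g(y)\|_Z<R(y)\big]\ge\delta.$$
But $g$ takes finitely many values, so by the minimality of $R(y)$ this event has conditional probability less than $\delta$ for every $y$. This contradiction proves the claim and the theorem. $\square$

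*Remark 4.1.* Theorem 4.1 also covers the weaker embeddings used for the fixed-radius near neighbor problem. Suppose that each pair at distance at most $1$ is mapped within distance $1$ with probability at least $2P$. Suppose also that each pair at distance more than $D$ is mapped within distance $c$ with probability at most $P/n$. Then (5) follows from a union bound.

*Remark 4.2.* The target norm must be allowed to change in Theorem 1.2. Dividing the coordinates by independent exponential variables, as in [2], embeds $\ell_1^d$ into $\ell_\infty^d$ with NN-preserving distortion $O(\log n)$. On the other hand, averaging over sign vectors shows that a linear embedding of $\ell_1^d$ into $\ell_\infty^K$ has distortion $\Omega(\sqrt{d/\log K})$. So NN-preserving embeddings can be far stronger than linear ones for passing from one absolute norm to another.

*Remark 4.3.* Obliviousness cannot be dropped. If $f$ may depend freely on $X$, one can send each query to the unit vector of $\ell_\infty^{|X|}$ indexed by its nearest neighbor, which has distortion $1$. We do not know whether the factor $\log(kd)\log d$ in Theorem 1.2 can be replaced by a constant.
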